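# With State Aggregation, Modified Policy Iteration Can Fail Where Value and Policy Iteration Succeed

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate modified policy iteration (AMPI) evaluates policies by $m$-step rollouts. Its extremes are fitted value iteration ($m=1$) and approximate policy iteration ($m=\infty$). Given unlimited samples and a state aggregation that represents the value of every policy, both extremes reach an optimal policy. We show that the algorithms between them need not.

Let $H=1/(1-\gamma)$, with $\gamma$ close to 1 and rewards in $[-1,1]$. For every $m\ge2$ with $\gamma^mH^2\ge13$, there are a finite MDP, such an aggregation, and an initial value from which every policy of AMPI has loss $\Omega(H)$. If $\gamma^mH^2\le1/16$, AMPI with such an aggregation always reaches an optimal policy. For the classification-based implementation, the same holds with $\gamma^{2m}$ in place of $\gamma^m$. In the safe range, we also determine the worst-case asymptotic loss under inexact aggregation up to a constant factor.

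## 1. Introduction

Modified policy iteration (Puterman & Shin, 1978) alternates between choosing a greedy policy and applying that policy's Bellman operator $m$ times. With a regression operator $A$, it reads

$$\pi_{k+1}=\mathcal G v_k,\qquad v_{k+1}=A\,(T_{\pi_{k+1}})^m v_k .$$

Scherrer et al. (2012) proposed three implementations: AMPI-V, AMPI-Q, and the classification-based CBMPI. Their max-norm bound for the first two does not depend on $m$. For CBMPI, the regression error is multiplied by an extra $\gamma^m$. Their finite-sample bound measures the function space $\mathcal F$ by a quantity $d_m$, the worst error in fitting $(T_\pi)^mg$ for $g\in\mathcal F$.

Can $d_m$ be replaced by the error in fitting the value functions $v_\pi$ themselves? A natural case in which to hope so is state aggregation, where regression averages and never extrapolates. There the answer is yes for $m=1$, by contraction (Gordon, 1995; Tsitsiklis & Van Roy, 1996). It is also yes for $m=\infty$, where the targets are the $v_\pi$ (Bertsekas & Tsitsiklis, 1996). Moreover, evaluation of a fixed policy converges for every $m$.

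We show that, for $\gamma$ close to 1, the answer is no for a long interval of intermediate $m$, and we locate that interval. For AMPI-V and AMPI-Q, it starts at $m=2$ and ends at $2H\log H+O(H)$. For CBMPI, it starts at $m=1$ and ends at $H\log H+O(H)$. Thus the extra factor $\gamma^m$ halves, to leading order, the rollout length needed for a guarantee.

Sec. 3 describes the algorithms. Sec. 4 gives a small counterexample and the positive result. Sec. 5 gives the matching lower bounds and compares them with earlier examples.

## 2. Background

We consider a finite MDP with discount factor $\gamma$ and rewards $|r|\le1$, so that values are bounded by $H=1/(1-\gamma)$. Policies are stationary and deterministic. We write $T_\pi v=r_\pi+\gamma P_\pi v$ and $Tv=\max_\pi T_\pi v$, and $\mathcal Gv$ denotes a greedy policy. The loss of $\pi_k$ is $l_k=v_*-v_{\pi_k}\ge0$. The norm $\|\cdot\|$ is the max-norm, and $\|l_k\|_{1,\mu}$ is the mean loss under a distribution $\mu$.

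We use the following error propagation bound (Scherrer et al., 2012, Remark 2; for $m=\infty$, Bertsekas & Tsitsiklis, 1996, Prop. 6.2). If $Tv_{k-1}\le T_{\pi_k}v_{k-1}+\epsilon'_k$ and $v_k=(T_{\pi_k})^mv_{k-1}+\epsilon_k$, with bounded errors, then

$$\limsup_k\|l_k\|\le H^2\Big(2\gamma\limsup_k\|\epsilon_k\|+\limsup_k\|\epsilon'_k\|\Big).\tag{1}$$

The published form has suprema on the right. Applying it from a late iteration onwards gives (1).

## 3. Approximate MPI Algorithms with State Aggregation

Partition the states into *cells*, and let $\mathcal F$ be the space of functions that are constant on each cell. Least-squares regression under a fixed distribution $\mu$ of full support is the operator $A$ that takes the $\mu$-average over each cell. It is linear, monotone, and non-expansive in max-norm. We study the three algorithms in the limit of infinitely many samples.

**AMPI-V** starts from $v_0\in\mathcal F$ and iterates

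$$\pi_k=\mathcal Gv_{k-1},\qquad w_k=(T_{\pi_k})^mv_{k-1},\qquad v_k=Aw_k .$$

**AMPI-Q** is the same recursion for action-value functions. It uses $(T_\pi Q)(s,a)=r(s,a)+\gamma\,\mathbb E[Q(s',\pi(s'))\mid s,a]$, and applies $A$ to each $Q(\cdot,a)$.

**CBMPI** starts from $v_0\in\mathcal F$ and a policy $\pi_1$. It computes $w_k$ and $v_k$ as above, but sets $\pi_{k+1}=\mathcal Gw_k$. We let its classifier range over all policies, so the greedy step is exact.

The approximation error is

$$d_\infty=\max_\pi\min_{f\in\mathcal F}\|v_\pi-f\|,$$

with $Q_\pi$ in place of $v_\pi$ for AMPI-Q. In the latter case, $d_\infty=0$ is the $Q^\pi$-irrelevance of Li et al. (2006). Throughout, we write

$$\delta=1-\gamma,\qquad \beta=\gamma^m,\qquad \Lambda=\beta^\nu H^2,$$

where $\nu=1$ for AMPI-V and AMPI-Q, and $\nu=2$ for CBMPI.

**Conventions for the examples.** We describe examples by nonnegative costs $c=-r$. We write $J_\pi=-v_\pi$ and $u_k=-v_k$, change the sign of $w_k$ as well, and let greedy policies minimize. There are two actions, *go* and *wait*. Unless stated otherwise, the two actions coincide, transitions are free, and cells are singletons. Unassigned transition probability leads to a free absorbing sink, whose estimate is always 0.

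## 4. Error Propagation

Two states can have the same value under every policy and yet react to a change of policy at different times. Averaging them then creates an error, which can cause the next change of policy. One merged pair is enough to sustain this process. Let $h_j=1+\gamma+\dots+\gamma^{j-1}$.

**Proposition 1.** *Suppose that $\gamma^{3m}(1+h_m)>2$. There are an MDP with $4m+1$ states, an aggregation that merges only two states and has $d_\infty=0$, and an initialization such that, with $\mu$ uniform, AMPI-V and CBMPI satisfy $\|l_k\|=H$ whenever $k\equiv1\pmod3$.*

*Proof.* The hypothesis forces $m\ge2$ and $\gamma>1/2$. Take a cycle $s_{3m-1}\to\dots\to s_1\to s_0$, closed by the action *go* from $s_0$ to $s_{3m-1}$. Waiting at $s_0$ is a self-loop of cost 1, and has loss $H$.

Add a state $y'$ with a path of $m$ transitions to $s_0$, the last of which succeeds with probability $\gamma^{m-1}$. Merge $y'$ with $y=s_{2m-1}$. Under any policy, both have cost $\gamma^{2m-1}J_\pi(s_0)$, so $d_\infty=0$. The successors of $s_0$ are singleton cells, so the two algorithms coincide when $\pi_1=\mathcal Gu_0$.

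Suppose that

$$u_k(s_0)=\dots=u_k(s_{2m-1})=0,\qquad \gamma u_k(s_{3m-1})>1.\tag{2}$$

This holds for $k=0$ if $u_0$ equals 2 at $s_{3m-1}$ and 0 elsewhere. We follow three iterations.

1. The policy $\pi_{k+1}$ waits. Hence $u_{k+1}(s_t)=\gamma^th_{m-t}$ for $t<m$, and $u_{k+1}$ vanishes on the rest of the cycle. In particular, both merged states have target 0.
2. The policy $\pi_{k+2}$ goes, which shifts the support on the cycle to $s_m,\dots,s_{2m-1}$. The targets at $y$ and $y'$ are $\gamma^{2m-1}$ and $\gamma^{2m-1}h_m$. Hence $u_{k+2}(y)=\gamma^{2m-1}(1+h_m)/2$.
3. The policy $\pi_{k+3}$ goes, which shifts the support to $s_{2m},\dots,s_{3m-1}$. Both merged states have target 0, and $\gamma u_{k+3}(s_{3m-1})=\gamma^{3m}(1+h_m)/2>1$.

So (2) holds at $k+3$, and the claim follows by induction. ∎

For $\gamma=0.99$, the hypothesis holds for all $2\le m\le100$. Sufficiently long rollouts damp this feedback.

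**Theorem 1** (Proof in Appendix A). *Suppose that $\Lambda\le1/16$, or that $m=1$ and the algorithm is AMPI-V or AMPI-Q. For every finite MDP, aggregation, and initialization,*

$$\limsup_k\|l_k\|\le10\,\beta^{\nu-1}H^2d_\infty .$$

*In particular, if $d_\infty=0$, then $\pi_k$ is optimal for all large $k$.*

**Remark 1.** The case $m=1$ is classical, and the other case is a short consequence of (1). Winnicki et al. (2021) give a bound of this kind for AMPI-V with general linear features. With one-step greedy policies, theirs contains an additive term of order at least $\gamma^mH^3$, even when $d_\infty=0$.

## 5. Lower Bounds

Proposition 1 does not reach the threshold of Theorem 1. To reach it, we use a ring around which a single wrong action travels forever. The idea of a travelling costly self-loop comes from Bertsekas & Tsitsiklis (1996, Example 6.4), where prescribed errors move it along. Here the regression has to produce those errors itself.

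A *path of cost $C$* is a deterministic path through new states whose transitions have equal costs with discounted sum $C$.

**Definition 1.** Let $R=\lceil H\rceil$. The *ring* has states $x_i,p_i,z_i$ for $i\in\mathbb Z/R\mathbb Z$.

- At $x_i$, going leads to $p_i$, and waiting is a self-loop of cost 1.
- The state $p_i$ leads to $z_{i-1}$ with probability $\gamma^2$.
- At $z_i$, going leads to $x_i$, and waiting starts a *detour*, a path of cost $\gamma^2H$.
- A new state $y_i'$ starts a *side path* of cost $\zeta$ to $z_{i-1}$. It is merged, with equal weights, with a state $y_i$.

There are three variants.

| | I: AMPI-V, $\Lambda=13$ | II: AMPI-V, $\Lambda<13$ | III: CBMPI, $\Lambda\le13$ |
|---|---|---|---|
| $y_i$ | $p_i$ | $p_i$ | a new state, leading to $z_{i-1}$ with probability $\gamma^{m-1}$ |
| detour | $m-3$ transitions, to $x_i$ | none (*wait* equals *go*) | $m-1$ transitions, to $y_i$ |
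| side path | 3 transitions | 3 transitions | $m$ transitions |
| $\zeta$ | $0$ | $13\delta$ | $13\delta/\beta-\beta H$ |

In each variant, $J_\pi(y_i')=J_\pi(y_i)+\zeta$ for every policy. Therefore

$$d_\infty=\zeta/2,\qquad 0\le\zeta\le13\delta/\beta^{\nu-1},\qquad \zeta=0\iff\Lambda=13.\tag{3}$$

Let $X_i$ be the policy that waits only at $x_i$, and $Z_i$ the policy that waits only at $z_i$.

**Lemma 1** (Proof in Appendix B). *Let $\gamma$ be sufficiently close to 1. From a suitable initialization, the algorithm generates $Z_0,X_1,Z_1,X_2,\dots$ in variants I and III, and $X_1,X_2,\dots$ in variant II. No tie occurs at a state where the actions differ. For all $k\ge1$,*

$$l_k(x_0)\ge H/200,\qquad \|u_k-w_k\|=O(\delta/\beta^{\nu-1}).$$

The mechanism for $\zeta=0$ is as follows. When a state stops waiting, its cost drops by almost $H$. Only one state of a merged pair sees the drop in time, so their average is wrong by about $\beta H/2$. CBMPI sees this error through $m$ further transitions, which multiplies it by $\beta$. Meanwhile, the detour keeps the cost at $x_{i+1}$ so high that going is better than waiting by only about $6\delta$. The wrong action moves on once $\beta^\nu H/2$ exceeds this margin.

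**Theorem 2** (Proof in Appendix C). *There are absolute constants $\gamma_0<1$ and $c_0>0$ with the following property. Fix $\gamma\ge\gamma_0$, one of the three algorithms, and $m\ge2$ (or $m\ge1$ for CBMPI). In each case below, there are a finite two-action MDP with $|r|\le1$, cells of size at most two, uniform $\mu$, and an initialization with values bounded by $H$, such that the stated conclusion holds.*

*(a) If $\Lambda\ge13$, then $d_\infty=0$ and*

$$\|l_k\|_{1,\mu}\ge c_0H\qquad\text{for every }k\ge1.$$

*(b) If $\Lambda<13$ and $D\in(0,H]$ is given, then $d_\infty\le D$ and*

$$\|l_k\|_{1,\mu}\ge c_0\min\{H,\ \beta^{\nu-1}H^2D\}\qquad\text{for every }k\ge1.$$

No loss exceeds $2H$. For $\gamma$ and $m$ as in Theorem 2, the worst asymptotic loss over instances with $d_\infty\le D\le H$, and over initializations, is therefore

$$\Theta(H)\ \text{ if }\Lambda\ge13,\qquad\qquad \Theta\big(\min\{H,\ \beta^{\nu-1}H^2D\}\big)\ \text{ if }\Lambda\le1/16 .$$

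Both boundaries lie at $m=(2/\nu)H\log H+O(H)$.

**Remark 2.** Fix $\gamma\ge\gamma_0$, and take the disjoint union over $m$ of the AMPI-V instances in (a). On this single MDP, from a single initial value, AMPI-V reaches an optimal policy for $m=1$ and whenever $\Lambda\le1/16$. For every $m\ge2$ with $\Lambda\ge13$, all its policies have max-norm loss at least $c_0H$.

**Remark 3.** The finite-sample bound of Scherrer et al. (2012, Theorem 2) becomes false if $d_m$ is replaced by $d_\infty$. Our greedy comparisons are strict wherever the actions differ. So for fixed $k$, by the law of large numbers, sampled CBMPI makes the same choices in its first $k$ iterations with probability tending to 1 as the rollout sets grow. The modified bound would tend to 0 as the sample sizes, and then $k$, tend to infinity. Indeed, the classifier has no approximation error, and the concentrability coefficients are at most the number of states.

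**Remark 4.** Lesner & Scherrer (2013) proved that the factor $2\gamma H^2$ in (1) is exact for every $m$, using prescribed errors on an infinite chain. For aggregations with nonzero approximation error, a factor of order $H^2$ is known to be necessary for value iteration (Van Roy, 2006, in terms of the error in fitting $v_*$) and for policy iteration (Russo, 2020). Part (b) with $\nu=1$ is a finite-$m$ counterpart of Russo's example.

These results do not cover $d_\infty=0$ or CBMPI. In Lemma 1, the loss of CBMPI is $\Omega(\gamma^mH^2)$ times its largest regression error. So for $\gamma$ near 1 and $\Lambda\le13$, the max-norm CBMPI bound of Scherrer et al. (2012, Theorem 1) is attained, up to a constant, by actual least-squares errors.

**Remark 5.** The divergence example of Winnicki et al. (2021) needs a regression that expands the max-norm. So does the prediction example of Lim & Lee (2025), which is stable with one-step returns and unstable with two-step returns. The aggregations of Young & Sutton (2020) merge states with different values. Closest in spirit to part (a) are the cycles of Williams & Baird (1993), where asynchronous updates leave some values out of date. In our examples, all states are updated together, and the averaging causes the delay.

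**Remark 6.** Part (a) cannot hold for every initialization, because $v_*$ is a fixed point. For AMPI-V and CBMPI, however, the cycles also occur from $v_0=0$. Reward shaping (Ng et al., 1999) replaces $r$ by $r+\gamma Pv_0-v_0$. This subtracts $v_0\in\mathcal F$ from all values and iterates, and preserves policies, losses, and $d_\infty$. It can enlarge the rewards, though in Proposition 1 they stay bounded by 2.

## 6. Summary and Extensions

A state aggregation that represents every policy's value suffices for fitted value iteration and for policy iteration. For $\gamma$ near 1, it does not suffice for AMPI-V or AMPI-Q from $m=2$ up to about $2H\log H$, nor for CBMPI up to about $H\log H$. Beyond these lengths, $d_\infty$ controls the loss, with the sharp factors $H^2$ and $\gamma^mH^2$ respectively.

The lower bounds concern these three algorithms with a fixed regression distribution. We have not located the transition inside $1/16<\Lambda<13$, a window of $O(H)$ values of $m$. We also leave open what happens when the regression weights follow the current policy.

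## References

- Bertsekas, D. and Tsitsiklis, J. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Gordon, G. Stable function approximation in dynamic programming. *ICML*, 1995.
- Lesner, B. and Scherrer, B. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.
- Li, L., Walsh, T., and Littman, M. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.
- Lim, H.-D. and Lee, D. Analysis of multi-step off-policy methods with linear function approximation. arXiv:2502.08941, 2025.
- Ng, A., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Puterman, M. and Shin, M. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24(11), 1978.
- Russo, D. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.
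- Scherrer, B., Gabillon, V., Ghavamzadeh, M., and Geist, M. Approximate modified policy iteration. *ICML*, 2012. arXiv:1205.3054.
- Singh, S. and Yee, R. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16, 1994.
- Tsitsiklis, J. and Van Roy, B. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.
- Van Roy, B. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2), 2006.
- Williams, R. and Baird, L. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.
- Winnicki, A., Lubars, J., Livesay, M., and Srikant, R. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.
- Young, K. and Sutton, R. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.

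## Appendix A. Proof of Theorem 1

For AMPI-Q, read action-value functions for the iterates and their errors. The iterates are bounded, since $\|v_k\|\le H+\beta\|v_{k-1}\|$. As $A$ is non-expansive and fixes $\mathcal F$, we have $\|Av_\pi-v_\pi\|\le2d_\infty$ for every $\pi$.

**Case $m=\nu=1$.** Here $\|v_k-v_*\|\le\gamma\|v_{k-1}-v_*\|+2d_\infty$. A policy greedy for $v$ has loss at most $2H\|v-v_*\|$ (Singh & Yee, 1994). Hence $\limsup\|l_k\|\le4H^2d_\infty$.

For the other cases, let $L=\limsup\|l_k\|$ and $E=\limsup\|v_k-v_{\pi_k}\|$. Losses are nonnegative, so $\limsup\|v_{\pi_{k-1}}-v_{\pi_k}\|\le L$. Since $\|w_k-v_{\pi_k}\|\le\beta\|v_{k-1}-v_{\pi_k}\|$, we obtain

$$\limsup\|w_k-v_{\pi_k}\|\le\beta(E+L),\qquad E\le2d_\infty+\beta(E+L).\tag{4}$$

**Case $\nu=1$, $\Lambda\le1/16$.** The policy $\pi_{k+1}$ is greedy for $v_{\pi_k}$ up to an error $2\|v_k-v_{\pi_k}\|$. Applying (1) with $m=\infty$ to the sequence $v_{\pi_k}$ gives $L\le2H^2E$. Thus $\beta(E+L)\le3E/16$. By (4), $E\le32d_\infty/13$, so $L\le5H^2d_\infty$.

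**Case $\nu=2$, $\Lambda\le1/16$.** Now $\beta\le1/4$, so (4) gives $E+L\le\frac43(2d_\infty+L)$. The regression error $\epsilon_k=Aw_k-w_k$ satisfies

$$\limsup\|\epsilon_k\|\le2d_\infty+2\beta(E+L)\le\tfrac{10}3d_\infty+\tfrac83\beta L .$$

As Scherrer et al. (2012) observe, for $k\ge2$ we have $\pi_k=\mathcal Gw_{k-1}$ and $w_k=(T_{\pi_k})^mw_{k-1}+\beta P_{\pi_k}^m\epsilon_{k-1}$. Applying (1) to $w_k$ gives

$$L\le2\beta H^2\big(\tfrac{10}3d_\infty+\tfrac83\beta L\big)\le\tfrac{20}3\beta H^2d_\infty+\tfrac13L .$$

Hence $L\le10\beta H^2d_\infty$.

The last assertion of the theorem holds because there are finitely many policies. ∎

## Appendix B. Proof of Lemma 1

All $O(\cdot)$ terms refer to $\delta\to0$, with constants independent of $m$, $k$, and the state. The condition $\Lambda\le13$ gives $\beta=O(\delta^2)$ in variants I and II, and $\beta=O(\delta)$ in variant III. In particular, $m\to\infty$. Put $G=(1-\gamma^{5R})H$. Since $\gamma^{5R}\le e^{-5}$, we have $G\ge0.99H$.

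We prescribe the policies first and then verify that they are greedy. Let $\pi_{-1},\pi_0,\pi_1,\dots$ be $Z_{-1},X_0,Z_0,X_1,\dots$, or $\pi_k=X_k$ in variant II. Abbreviate $J_{\pi_k},T_{\pi_k},P_{\pi_k}$ to $J_k,T_k,P_k$. Define

$$u_{-1}=J_{-1},\qquad w_k=T_k^mu_{k-1},\qquad u_k=Aw_k\quad(k\ge0),$$

and let $e_k=u_k-J_k$. Let $f_k=u_k$ in variants I and II, and $f_k=w_k$ in variant III. We will show that $\pi_{k+1}$ is strictly greedy for $f_k$ for every $k\ge0$. The required initialization is then $(u_0,\pi_1)$.

Call a state *main* if it is neither a $y_i'$ nor interior to a side path. Main states lead only to main states, and every $m$-step trajectory ends in one. One-step costs at main states are at most 2. The state at which $\pi_{k-1}$ waits is said to be *released* at iteration $k$.

### Step 1. True costs

Under any continuation policy, waiting at $z_j$ costs $\gamma^2H+O(\delta)$. Indeed, the part after the detour contributes $O(\beta^\nu H)=O(\delta)$. For $0\le j<R$, it follows that

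$$\begin{aligned}
J_{X_i}(x_{i+j})&=\gamma^{5j}H, & J_{X_i}(z_{i+j})&=\gamma^{5j+1}H,\\
J_{Z_i}(x_{i+j+1})&=\gamma^{5j+6}H+O(\delta),\quad & J_{Z_i}(z_{i+j})&=\gamma^{5j+2}H+O(\delta).
\end{aligned}\tag{5}$$

The optimal cost at $x_0$ is 0, and $\gamma^{5R+1}\to e^{-5}>1/200$. This proves the loss bound for the prescribed policies.

The function $g_k=J_{k-1}-T_kJ_{k-1}$ vanishes except where the two policies differ. By (5):

- at the released state, $g_k=G+O(1)$;
- where $\pi_k$ waits, $g_k=\gamma+O(\delta)$ if that state is a $z_i$, and $g_k=O(\delta)$ if it is an $x_i$.

The Bellman residual $b_k=u_{k-1}-T_ku_{k-1}$ satisfies

$$b_k=g_k+e_{k-1}-\gamma P_ke_{k-1},\qquad T_k^tu_{k-1}-T_k^{t+1}u_{k-1}=(\gamma P_k)^tb_k.\tag{6}$$

### Step 2. On main states, $f_k=J_k+O(\delta)$

We have

$$w_k-J_k=\beta P_k^m(e_{k-1}+J_{k-1}-J_k).\tag{7}$$

With norms taken over main states, this gives $\|e_k\|\le\zeta/2+\beta(\|e_{k-1}\|+2H)$. Since $e_{-1}=0$,

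$$\|e_k\|=O(\zeta+\beta H)=O(\delta/\beta^{\nu-1}).\tag{8}$$

This proves the claim in variants I and II. In all variants, (7) and (8) also give $w_k(y_i')-w_k(y_i)=O(\delta/\beta^{\nu-1})$, which is the stated bound on the regression error.

In variant III, the term $\beta P_k^me_{k-1}$ in (7) is $O(\delta)$ by (8). Next, (5) and the identity $J_\pi(y_j)=\beta J_\pi(z_{j-1})$ show that $J_{k-1}-J_k=O(1)$ on main states, with the following exceptions.

- If $\pi_k=Z_i$, the exception is $x_i$. No transition enters it under $Z_i$.
- If $\pi_k=X_i$, the exceptions are $p_i$ and $z_{i-1}$. No transition enters $p_i$ under $X_i$. A trajectory from a main state can thus be at $z_{i-1}$ at time $m$ only by way of $y_i$, which has probability at most $\gamma^{m-1}$.

Hence $w_k-J_k=O(\delta)+O(\beta)+O(\beta^2H)=O(\delta)$ on main states, as claimed.

In variant III, it follows that $e_k=O(\delta)$ on main states other than the $y_j$. Also, when $\pi_k=X_i$, the rollout from $y_i'$ ends at $z_{i-1}$, where $u_{k-1}-J_k=G+O(1)$ by (5). Averaging over the cell gives

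$$e_k(y_i)=\tfrac12(\zeta+\beta G)+O(\delta)\qquad(\text{variant III},\ \pi_k=X_i).\tag{9}$$

### Step 3. Reduction of the greedy step

In variants I and III, $f_k$ values waiting at $z_j$ at $\gamma^2H+O(\delta)$. It values going at $\gamma H+O(\delta)$ if $\pi_k=X_j$, and at no more than $\gamma^6H+O(\delta)$ otherwise. Both gaps are bounded away from zero. So the greedy policy waits at $z_j$ exactly when $\pi_k=X_j$, as required.

In every variant, if $\pi_k=X_j$, then waiting at $x_j$ is valued at $H+O(\delta)$ and going at $\gamma^{5R}H+O(\delta)$. The greedy policy goes, as required.

It remains to treat the states $x_j$ at which $\pi_k$ goes. There the estimated cost of going minus that of waiting is $S_j-\theta_j$, where

$$S_j=\gamma f_k(p_j)-f_k(x_j),\qquad \theta_j=1-\delta f_k(x_j).$$

By (5) and Step 2,

$$\theta_{i+a}=\begin{cases}1-\gamma^{5a}+O(\delta^2)&\text{if }\pi_k=X_i,\ 1\le a<R,\\ 1-\gamma^{5a+1}+O(\delta^2)&\text{if }\pi_k=Z_i,\ 1\le a\le R.\end{cases}\tag{10}$$

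So every $\theta_j$ is at least $5\delta-O(\delta^2)$, and $\theta_{i+1}=6\delta+O(\delta^2)$ under $Z_i$. In variants I and III, it therefore suffices to prove

$$S_j\ge6.4\,\delta\ \text{ if }\pi_k=Z_{j-1},\qquad S_j\le O(\delta^2)\ \text{ otherwise}.\tag{11}$$

### Step 4. Variants I and II

Let $U_t=(T_k^tu_{k-1})(z_{j-1})$. Then

$$u_k(x_j)=\gamma^4U_{m-2},\qquad w_k(p_j)=\gamma^3U_{m-1},\qquad w_k(y_j')=\zeta+\gamma^3U_{m-3}.$$

By (6),

$$S_j=\frac{\gamma\zeta}2+\frac{\gamma^4}2\Big[(\gamma P_k)^{m-3}b_k-(\gamma P_k)^{m-2}b_k\Big](z_{j-1}).$$

On main states, $b_k=g_k+O(\delta)$. States other than the released one thus contribute $O(\beta)=O(\delta^2)$ to the bracket. We need only determine whether the trajectory from $z_{j-1}$ is at the released state at time $m-3$ or $m-2$.

*Variant I, $\pi_k=X_i$.* The trajectory never visits $p_i$. It is therefore never at the released state $z_{i-1}$ at a positive time, and $S_j=O(\delta^2)$.

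*Variant I, $\pi_k=Z_i$.* The released state $x_i$ is entered only through the detour. From any $z_{j-1}\ne z_i$, this takes at least $m$ transitions, so $S_j=O(\delta^2)$. From $z_i$, the trajectory is at $x_i$ at time $m-3$ and at $p_i$ at time $m-2$. Since $\beta H=13\delta$,

$$S_{i+1}=\tfrac12\gamma\beta G+O(\delta^2)\ge6.4\,\delta .$$

This proves (11) in variant I.

*Variant II, $\pi_k=X_i$.* The trajectory can be at $z_{i-1}$ only at time 0, and so at the released state $x_{i-1}$ only at time 1. Hence $S_j=6.5\,\delta+O(\delta^2)$ for all $j\ne i$. By (10), $\theta_{i+1}=5\delta+O(\delta^2)$, while the other thresholds are at least $10\delta-O(\delta^2)$. The greedy policy is $X_{i+1}$.

### Step 5. Variant III

Since $\pi_k$ goes at $x_j$, (6) gives

$$S_j=(T_kw_k-w_k)(x_j)=-\beta\,(P_k^mb_k)(x_j).$$

Let $t_i$ be the state just before $y_i$ on the detour. Recall that $g_k\ge-O(\delta)$, and that $e_{k-1}=O(\delta)$ on main states other than the $y_i$. Therefore $-b_k\le O(\delta)$ on main states other than the $t_i$ and the $y_i$.

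Under $X_i$, no trajectory from $x_j$ enters a detour. Under $Z_i$, a trajectory from $x_j\ne x_{i+1}$ reaches $z_i$ only after time 2, so it has not reached $t_i$ by time $m$. In both cases, $S_j\le O(\beta\delta)=O(\delta^2)$.

Under $Z_i$, the trajectory from $x_{i+1}$ is at $t_i$ at time $m$ with probability $\gamma^2$, and at the sink otherwise. Here $k\ge1$, $\pi_{k-1}=X_i$, and $-b_k(t_i)=\gamma e_{k-1}(y_i)+O(\delta)$. Using (9) and $\beta(\zeta+\beta H)=13\delta$, we get

$$S_{i+1}=\tfrac12\gamma^3\beta(\zeta+\beta G)+O(\delta^2)\ge0.99\cdot6.5\,\gamma^3\delta-O(\delta^2)\ge6.4\,\delta .$$

This proves (11) in variant III. ∎

## Appendix C. Proof of Theorem 2

For AMPI-V and CBMPI, we first bound the mean loss under some start distribution. We then transfer the construction to AMPI-Q, and finally to uniform $\mu$.

**Part (a), $2\le m\le\frac14H\log H$.** The function $t\mapsto\gamma^{3t}\big(1+(1-\gamma^t)H\big)$ is log-concave. As $\gamma\to1$, it tends to 3 at $t=2$ and equals $H^{1/4+o(1)}$ at $t=\frac14H\log H$. So Proposition 1 applies throughout this range.

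Take three copies of its MDP, initialized at $(u_0,\pi_1)$, $(u_1,\pi_2)$, and $(u_2,\pi_3)$. At every iteration, one copy waits. The mean loss over the three copies of $s_0$ is therefore $H/3$.

**Part (a), $m>\frac14H\log H$.** Since $\Lambda\ge13$, there is $\tilde\gamma\le\gamma$ with $\tilde\gamma^{\nu m}\tilde H^2=13$, where $\tilde H=1/(1-\tilde\gamma)$. From $13\le e^{-m/\tilde H}\tilde H^2$ we get $m\le2\tilde H\log H$, and hence $\tilde H\ge H/8$.

Build variant I or III for the discount $\tilde\gamma$. It has $d_\infty=0$ by (3), and Lemma 1 applies if $\gamma_0$ is close enough to 1. Multiply all transition probabilities by $\tilde\gamma/\gamma$, and send the remaining probability to the sink. Under the discount $\gamma$, the new MDP has the same values and iterates. After halving the costs and the initial value, we have $|r|\le1$ and $l_k(x_0)\ge H/3200$.

**Part (a), CBMPI with $m=1$.** Take states $x,y,y',p,q$. At $x$, waiting costs 1 and leads to $y$, and going leads to $p$. Both $p$ and $y'$ lead to $q$, and $q$ leads to $x$. The state $y$ leads to $x$ with probability $\gamma$. Merge $y$ and $y'$, which both have cost $\gamma^2J_\pi(x)$.

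Let $K=1/(1-\gamma^3/2)$. Let $\xi_k=K$ if $3\mid k$, and $\xi_k=0$ otherwise. We claim that, for $\gamma^3>2/3$, the following is an orbit of CBMPI:

$$w_k(x)=\xi_k,\quad w_k(q)=\gamma\xi_{k-1},\quad w_k(y)=\gamma^2\xi_{k-1},\quad w_k(p)=w_k(y')=\gamma^2\xi_{k-2}.$$

Only the update at $x$ needs checking. Waiting is valued at $1+\gamma^3\xi_{k-1}$, and going at $\gamma^3\xi_{k-2}$.

- If $3\mid k+1$, these values are $1<\gamma^3K$. The policy waits, and $w_{k+1}(x)=1+\gamma^3K/2=K$.
- Otherwise the policy goes, and $w_{k+1}(x)=0$.

Waiting has loss $1/(1-\gamma^3)\ge H/3$. Three phase-shifted copies give mean loss at least $H/9$ at every iteration.

**Part (b).** Take variant II or III. Its one-step costs are at most $2\max\{1,\delta\zeta\}$. Multiply the costs and the initial value by $\sigma=\frac12\min\{1,D/\zeta\}$. Then $|r|\le1$, because $D\le H$, and $d_\infty=\sigma\zeta/2\le D$. By Lemma 1 and (3),

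$$l_k(x_0)\ge\frac{\sigma H}{200}\ge\frac1{400}\min\Big\{H,\ \frac{\beta^{\nu-1}H^2D}{13}\Big\}.$$

In all cases, the initial value is obtained from a function bounded by $H$ by applying Bellman operators and $A$. It is therefore bounded by $H$.

**AMPI-Q.** In each AMPI-V instance above, every merged pair $\{y,y'\}$ has the following structure. The state $y'$ has no predecessor. The state $y$ has a unique predecessor $t$, which leads to no other merged state.

Add a twin $t'$ with the same costs and successors as $t$, except that $y$ is replaced by $y'$. Merge $\{t,t'\}$ instead of $\{y,y'\}$, and let $A'$ be the new averaging operator. For a function $f$ on the original states, put

$$(Bf)(s,a)=c(s,a)+\gamma\sum_{s'}P(s'\mid s,a)f(s').$$

No transition enters a twin, so $T_\pi Bf=BT_\pi f$. Averaging $Bf$ over $\{t,t'\}$ replaces $f(y)$ and $f(y')$ by their mean, so $A'Bf=BAf$.

Starting from $Bu_0$, AMPI-Q therefore generates $Bu_k$, and it chooses the same policies as AMPI-V on the original states. The true action costs $BJ_\pi$ differ between $t$ and $t'$ by at most $|J_\pi(y)-J_\pi(y')|$, so $d_\infty$ does not increase.

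**Uniform $\mu$.** Double the number of states by adding singleton cells with initial value 0. Each new state moves, at no cost, to the start distribution used above. These states have no predecessors, so they affect neither the other iterates nor $d_\infty$. They carry half the mass of $\mu$, and each has $\gamma$ times the mean loss bounded above. This proves both parts. ∎
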